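# Least-Cost Mechanisms for Repeated Storage Markets with Independent, Privately Known Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satchidanandan and Dahleh proposed a storage market in which each electric vehicle (EV) bids the distribution of its daily availability and is later audited against that bid. Their mechanism minimizes social cost. We determine what the operator can achieve in the long run with any dynamic mechanism, and how little it needs to pay. We assume finitely many types and outcomes, finite costs, independent EVs, and daily types drawn IID from a private distribution that has a known, finitely supported prior. The solution concept is Bayes–Nash equilibrium with commitment. We show that the outcomes attainable as the number of days $L$ grows are exactly the solutions of a system of optimal transport inequalities. The operator's optimal total surplus is $LR\pm O(L^{3/4})$ uniformly over priors, where $R$ is the value of a linear program. An audit mechanism attains this in exact equilibrium. The exponent is sharp: for one EV with $m\ge4$ candidate distributions, the worst-case shortfall has order $\min\{m\sqrt L,L^{3/4}\}$. For one EV, auditing can also multiply the operator's surplus by a factor arbitrarily close to $m$, and by no more.

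## I. Introduction

A parked EV can lend its battery to the grid, but the Independent System Operator (ISO) schedules generation before it knows which vehicles will be available. In the market of Satchidanandan and Dahleh [1], each EV bids the distribution of its departure time. The ISO then compares the daily reports with the bid and fines discrepancies. We call this comparison an *audit*. Together with VCG payments, it lets the ISO meet demand at minimum social cost.

Social cost leaves out the payments to the EVs, although consumers must fund them. This raises two questions. Which outcomes can a market of this kind reach? Which market is cheapest once payments are counted?

Rochet [13] and Myerson [5] answered the corresponding questions for static mechanisms and for single-item auctions. Three things are different here. An EV's private information is an entire distribution. It can follow a false bid with any history-dependent sequence of false reports. It also learns about its competitors as the days pass. The following example shows that the cheapest market is not a repeated one-day contract.

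**Example 1.** Leasing a battery for a day is worth $10$ to the ISO. With probability $0.95$ the EV is *occasional*: it can lend its battery at cost $8$ on $20\%$ of days, and only at a prohibitive cost on the others. With probability $0.05$ it is *regular*, and can lend at cost $0$ every day.

Suppose that each day is settled separately. An occasional EV can always claim to be unavailable, so a lease must raise its pay by at least $8$. A regular EV can take the same contract and collect this amount every day. Serving both kinds therefore leaves the ISO a daily surplus of $0.95(0.4)+0.05(2)=0.48$. It does slightly better by excluding the occasional EV, which gives $0.05(10)=0.50$.

Now suppose that the occasional contract is limited to $20\%$ of days in the long run. A regular EV earns only $1.6$ per day from it, so that payment suffices to obtain its daily service. The surplus rises to $0.95(0.4)+0.05(8.4)=0.80$.

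The audit forces an imitator to reproduce the distribution that it bid. The imitator can still choose which true types to pair with which reports, and that choice is an optimal transport problem. We prove that, under the assumptions of Section III, these transport problems are the only long-run incentive constraints. No ordering, single-crossing or regularity condition is needed. The results are as follows.

- **Characterization and optimal mechanism (Theorem 1).** The attainable long-run outcomes form an explicit polyhedron. The optimal daily surplus is within $O(L^{-1/4})$ of the value of a linear program over it, uniformly in the prior. The optimal long-run dispatch solves a stochastic program like that of [1], with virtual valuations in place of true ones.
- **Sharp rate (Theorem 2).** For one EV, the worst-case daily shortfall has order $\min\{mL^{-1/2},L^{-1/4}\}$. It can thus be much larger than the sampling error $L^{-1/2}$ of an audit.
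- **Value of auditing (Theorem 3).** For one EV, the supremum of the ratio of long-run surplus to one-day surplus is exactly $m$.

**Notation:** Boldface denotes a profile with one entry per EV, and the subscript $-i$ removes entry $i$. We write $t^L=(t(1),\dots,t(L))$ and denote the empirical distribution of this sequence by $\widehat\nu(t^L)$. The set of couplings of distributions $\theta$ and $\phi$, that is, of joint distributions with these marginals, is $\Gamma(\theta,\phi)$.

## II. Related Work

Two-stage stochastic mechanism design was introduced in [3]. Its repeated version was developed in [1], [2], and a recent application to electricity markets is [4]. These papers aim at social efficiency.

Optimal dynamic screening is studied in [6]–[9], mainly with scalar private information and conditions under which local incentive constraints suffice. Such conditions often fail [10].

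Quotas on repeated reports are due to Jackson and Sonnenschein [11]. The closest work on quotas is that of Ball and Kattwinkel [12], who analyze them by optimal transport and bound their finite-sample error and their sensitivity to a misspecified distribution. There the designer sets the quota. Here the EV selects it on the basis of private information, and the resulting rents are the object of study. Learning about a mechanism from repeated allocations is studied in [15].

Several tools are borrowed. The duality between transfers and undetectable deviations comes from [13], [14]. Preserving the distribution of bids by pricing them comes from [16], [17]. Deriving virtual valuations from multipliers follows [18]. Square-root losses from repairing approximate incentives are known in static models [17], [19], and [19] also uses bonuses that favor profitable contracts. To our knowledge, the characterization over all dynamic mechanisms, the sharp rate and the factor $m$ are new.

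## III. Problem Formulation

### A. Types and Supertypes

There are $n$ EVs and $L$ days. On day $l$, EV $i$ has a private *type* $s_i(l)$ in a finite set $S$ of size $d$. A type may specify a deadline, an inconvenience cost or a charging need.

The distribution $\theta_i$ of the daily type is the EV's *supertype*. The EV knows it from the outset. Supertypes are drawn independently from public priors $\mu_i$ with finite supports $\Theta_i$. Given the supertypes, all daily types are independent, with $s_i(l)\sim\theta_i$.

### B. Outcomes and Costs

A daily outcome is $o=(g_0,o_1,\dots,o_n)$. Here $g_0$ is the generator schedule and $o_i=(g_i,a_i)$ is the allocation of EV $i$. The components $g=(g_0,\dots,g_n)$ are fixed a day ahead, and the $a_i$ are fixed in real time. Each component ranges over a finite set, and every combination is allowed.

EV $i$ has valuation $v_i(s,o_i)\in[-1,1]$. It has a null allocation $\varnothing$ with $v_i(s,\varnothing)=0$. The ISO's benefit $w(o)$ is the negative of its generation and reserve cost, up to a constant. Replacing one $o_i$ by $\varnothing$ changes $w$ by at most $1$.

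The two bounds fix the unit of money. The substantive assumption is that reserves can cover for any EV at finite cost. The model of [1], with quantized energy levels and finite costs, is the case in which a type is a deadline and $a_i$ is a disconnection time together with a storage sequence.

### C. The Market Process

An *$L$-day mechanism* is any finite game of the following form, to which the ISO commits.

Before day 1, each EV may decline, in which case it receives $\varnothing$ and no payment on every day. On each day the ISO fixes $g$, the types are drawn, and the ISO fixes the $a_i$. By the end of the day, each EV observes its own allocation.

Messages may be exchanged with the ISO at any point. The ISO may randomize, conceal anything else, and impose history-dependent payments of any size and sign on participants.

### D. The Mechanism Design Problem

An EV's *utility* is the expected daily average of its valuation plus the payment that it receives. The ISO's *surplus* is the expected daily average of $w$ minus all payments. Maximizing surplus is the same as minimizing procurement cost.

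A strategy profile is an *$\alpha$-equilibrium* if every supertype of every EV has nonnegative utility and can gain at most $\alpha$ by deviating. An *equilibrium* is a $0$-equilibrium, that is, an exact Bayes–Nash equilibrium. Let $R_L$ be the supremum of the surplus over all $L$-day mechanisms and their equilibria.

## IV. Attainable Outcomes and the Optimal Mechanism

### A. The Transport Program

A *plan* consists of a dispatch rule $x$ and payments $p_i:\Theta_i\to\mathbb R$. The rule gives a distribution $x(\cdot\mid\boldsymbol\theta,\mathbf s)$ over outcomes whose $g$-marginal does not depend on $\mathbf s$. The plan's surplus is $\mathbb E[w(o)-\sum_ip_i(\theta_i)]$.

Every strategy profile of a mechanism induces a plan with the same surplus. Its payment $p_i(\theta_i)$ is the expected daily payment, and its dispatch rule is
$$x(o\mid\boldsymbol\theta,\mathbf s)=\frac1L\sum_{l=1}^L\mathbb P\big(o(l)=o\mid\boldsymbol\theta,\ \mathbf s(l)=\mathbf s\big).\tag{1}$$
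Values at type profiles of probability zero are filled in arbitrarily with the same $g$-marginal, and are ignored when plans are compared.

Fix a plan and a bid profile $\boldsymbol\phi$. The valuation that type $s$ expects from reporting $t$ is
$$b_i(s,t;\boldsymbol\phi)=\mathbb E_{\mathbf s_{-i}\sim\boldsymbol\phi_{-i}}\,\mathbb E_{o\sim x(\cdot\mid\boldsymbol\phi,(t,\mathbf s_{-i}))}\,v_i(s,o_i).$$
Define the truthful utility and the *transport value* by
$$U_i(\theta_i)=p_i(\theta_i)+\mathbb E_{\boldsymbol\theta_{-i}\sim\boldsymbol\mu_{-i}}\sum_s\theta_i(s)\,b_i(s,s;\boldsymbol\theta),$$
$$T_i(\theta_i;\boldsymbol\phi)=\max_{\gamma\in\Gamma(\theta_i,\phi_i)}\sum_{s,t}\gamma(s,t)\,b_i(s,t;\boldsymbol\phi).$$
The plan is *$\epsilon$-feasible* if, for all $i$ and all $\theta_i,\phi_i\in\Theta_i$, including $\phi_i=\theta_i$,
$$U_i(\theta_i)\ge0,\qquad U_i(\theta_i)+\epsilon\ \ge\ p_i(\phi_i)+\mathbb E_{\boldsymbol\phi_{-i}\sim\boldsymbol\mu_{-i}}T_i(\theta_i;\boldsymbol\phi).\tag{2}$$
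It is *feasible* if this holds with $\epsilon=0$.

Let $R(\epsilon)$ be the largest surplus of an $\epsilon$-feasible plan, and let $R=R(0)$. Each transport value is attained at one of finitely many vertices, so $R(\epsilon)$ is the value of a finite linear program that does not involve $L$. The program is feasible because the ISO can exclude every EV. It is bounded because $U_i\ge0$ implies $p_i\ge-1$.

### B. The Audit Mechanism

An *audit mechanism* is built from a plan, a bonus $\eta\ge0$ and penalty functions $\lambda_i\ge0$.

1. Each EV declines or bids some $\phi_i\in\Theta_i$. For an EV that declines, the ISO secretly simulates a *stand-in* that bids and reports. All bids are published.
2. On each day, the ISO privately draws $g$ from its marginal under the plan. It collects the reports $\mathbf t(l)$ and completes the draw from $x(\cdot\mid\boldsymbol\phi,\mathbf t(l))$. The allocations of stand-ins are replaced by $\varnothing$.
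3. Each participant receives the day-ahead payment $p_i(\phi_i)+\eta$ daily. At the end it pays the settlement $L\lambda_i(\boldsymbol\phi,t_i^L)$.

### C. Incentive and Optimality Properties

We first explain why no mechanism can do much better than an audit. An EV can pass its types through a coupling and obtain fictitious types that are exactly IID from $\phi_i$. No test detects this, however large the penalties. The best coupling depends on the other EVs' supertypes, which the ISO may conceal. But the EV can change its coupling daily without detection, so it can learn the best one from its own allocations. This is why the maximum in (2) is inside the expectation.

Conversely, a penalty on the empirical distribution leaves the EV essentially only these deviations. Sampling noise makes the resulting incentives approximate. To make them exact, we price every sequence of reports so that none is used more often than it would be under truthful play.

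**Theorem 1.** *In the model of Section III, the following hold.*

1. *The plan induced by an $\alpha$-equilibrium of any $L$-day mechanism is $(\alpha+d\sqrt{2/L})$-feasible. If $n=1$, it is $\alpha$-feasible.*

2. *For every feasible plan, truth-telling is a $\sqrt{d/L}$-equilibrium of the audit mechanism with $\eta=\sqrt{d/L}$ and $\lambda_i=\|\widehat\nu(t_i^L)-\phi_i\|_1$. It reproduces the dispatch rule exactly and the payments to within $\sqrt{d/L}$. Hence the feasible plans are exactly the limits of plans induced by $\alpha$-equilibria as $L\to\infty$ and $\alpha\to0$.*

3. *For every $L$ and all finitely supported priors,*
$$|R_L-R|\le4n\sqrt d\;L^{-1/4}.\tag{3}$$
*An audit mechanism built on an optimal plan has an exact equilibrium with surplus at least $R-4n\sqrt d\,L^{-1/4}$.*

4. *There are numbers $\Lambda_i(\theta_i,\phi_i)\ge0$ and couplings $\gamma_i^{\theta_i,\boldsymbol\phi}\in\Gamma(\theta_i,\phi_i)$ with the following property. For each $\boldsymbol\phi$, every optimal plan maximizes the expectation of $w(o)+\sum_i\widetilde v_i(t_i,o_i;\boldsymbol\phi)$ under $\mathbf t\sim\boldsymbol\phi$ among all dispatch rules, where*
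$$\widetilde v_i(t,o_i;\boldsymbol\phi)=v_i(t,o_i)-\sum_{\theta_i}\frac{\Lambda_i(\theta_i,\phi_i)}{\mu_i(\phi_i)}\sum_s\gamma_i^{\theta_i,\boldsymbol\phi}(s\mid t)\big[v_i(s,o_i)-v_i(t,o_i)\big].\tag{4}$$
*The prior expectation of these maxima is $R$.*

*Proof.* See Appendix A.

The exact equilibrium in statement 3 need not be truthful. Its bids and reports, including those of stand-ins, have the same joint distribution as truthful ones.

## V. The Horizon and the Value of Auditing

An audit over $L$ days has a resolution of about $L^{-1/2}$, so one might expect that rate in (3). The errors can accumulate, however. Extra rent conceded to one supertype must also be conceded to those that can imitate it, and a chain of $k$ such supertypes costs about $kL^{-1/2}$. The ISO can break longer chains at a cost of about $1/k$. The two costs balance at $k=L^{1/4}$.

**Theorem 2.** *Let $n=1$.*

1. *If $|\Theta_1|\le m$, then*
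$$0\le R-R_L\le4\sqrt d\,\min\{mL^{-1/2},L^{-1/4}\}.$$
2. *There is a fixed choice of outcomes, valuations and costs, with $d=4$, for which the following holds. For every $m\ge4$ and $L\ge1$, some prior on at most $m$ supertypes satisfies*
$$R-R_L\ge10^{-3}\min\{mL^{-1/2},L^{-1/4}\}.$$

*Proof.* See Appendix E.

We next compare $R$ with $R_1$, the surplus of the best one-day mechanism. That mechanism may also solicit a distribution bid, charge an entry fee and randomize.

**Theorem 3.** *Let $n=1$ and $|\Theta_1|\le m$. Measure surplus relative to operating without the EV, so that $\max_{g_0}w(g_0,\varnothing)=0$. Then $R\le mR_1$. For every $m$, there are instances in which $R/R_1$ is arbitrarily close to $m$.*

*Proof.* See Appendix F.

## VI. Extensions

Statement 1 of Theorem 1 also constrains dominant-strategy mechanisms, since their equilibria are Bayes–Nash equilibria. Our constructions are Bayesian and use the prior.

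We have not treated types that are correlated across EVs or dependent across days. With correlation across EVs, whether a deviation is detectable can depend on what the others know, and the learning argument no longer applies as written.

The program (2) grows exponentially with $n$. The penalties in statement 3 come from a further linear program that grows at least exponentially with $L$, although those in statement 2 are explicit. Efficient computation for large fleets is left open. Finally, the hard prior in Theorem 2 depends on $L$. For one EV with a fixed finite prior, the error is $O(L^{-1/2})$.

## VII. Conclusion

For independent EVs with IID daily types, bidding a distribution and auditing it loses nothing in the long run against any other dynamic mechanism. The incentive constraints are transport inequalities, and the cheapest market dispatches by virtual valuations. Over $L$ days, the optimal total surplus differs from its long-run value by order $L^{3/4}$ in the worst case.

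## Appendix A: Proof of Theorem 1

Given a plan, define the *solo problem* of EV $i$ as follows. The EV learns $\theta_i$ and either declines, earning $0$, or bids $\phi_i$. It is then shown an independent draw $\boldsymbol\phi_{-i}\sim\boldsymbol\mu_{-i}$. On each day it sees $s(l)\sim\theta_i$ and reports $t(l)$. It earns
$$p_i(\phi_i)+\eta+\frac1L\sum_lb_i(s(l),t(l);\boldsymbol\phi)-\lambda_i(\boldsymbol\phi,t^L).\tag{5}$$

Suppose that, in an audit mechanism, the other EVs and stand-ins satisfy the following condition.

> **(C)** They use only the published bids, their own supertypes and types, and independent private randomness. Their bids have law $\boldsymbol\mu_{-i}$. Given any bid profile, all their reports are independent, with $t_j(l)\sim\phi_j$.

Then EV $i$ faces exactly the solo problem. Given its history, its current type and its current report, its expected valuation is $b_i$. Its past allocations carry no information about future draws, and it could simulate them privately in the solo problem.

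We use three lemmas.

**Lemma 1.** *Fix a strategy profile of an $L$-day mechanism and its induced plan. For all $i$, $\theta_i$ and $\phi_i$, supertype $\theta_i$ has a strategy with utility at least*
$$p_i(\phi_i)+\mathbb E_{\boldsymbol\phi_{-i}}T_i(\theta_i;\boldsymbol\phi)-d\sqrt{2/L}.$$
*If $n=1$, the last term can be omitted.*

*Proof.* See Appendix B.

**Lemma 2.** *In the solo problem, conditionally on $\theta_i$ and $\boldsymbol\phi$, every reporting strategy satisfies*
$$\mathbb E\Big[\frac1L\sum_lb_i(s(l),t(l);\boldsymbol\phi)\Big]\le T_i(\theta_i;\boldsymbol\phi)+\mathbb E\|\widehat\nu(t^L)-\phi_i\|_1.$$
*If the reports are IID from $\phi_i$, the last term is at most $\sqrt{d/L}$.*

*Proof.* See Appendix C.

**Lemma 3.** *For every $\epsilon$-feasible plan with surplus $r$, some audit mechanism built on it has an equilibrium with surplus at least*
$$r-2n\sqrt{2\big(\epsilon+\sqrt{d/L}\big)}.$$

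*Proof.* See Appendix D.

*Statement 1.* In the induced plan, $U_i(\theta_i)$ is the utility of supertype $\theta_i$, and so it is nonnegative. The deviation in Lemma 1 gains at most $\alpha$, which gives (2).

*Statement 2.* Truthful opponents satisfy (C). By Lemma 2 and (2), no strategy earns more than $U_i(\theta_i)+\eta$. The expected penalty of a truthful EV lies in $[0,\eta]$. It therefore earns at least $U_i(\theta_i)\ge0$, and its expected payment lies in $[p_i,p_i+\eta]$. Truthful play reproduces $x$. The assertion about limits follows from this, statement 1, and the continuity of both sides of (2) in the plan.

*Statement 3.* Lemma 3 with $\epsilon=0$ gives an equilibrium with surplus at least $R-2\sqrt2\,n(d/L)^{1/4}$. This proves the lower bound.

For the upper bound, let $\epsilon_L=d\sqrt{2/L}$. For every $\epsilon\ge0$ and every horizon $L'$, Lemma 3 and statement 1 give
$$R(\epsilon)-2n\sqrt{2\big(\epsilon+\sqrt{d/L'}\big)}\le R_{L'}\le R(\epsilon_{L'}).$$
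The value of a feasible, bounded linear program is continuous in its right-hand side on the set where it is feasible. Hence $R(\epsilon_{L'})\to R$ as $L'\to\infty$, and so $R(\epsilon)\le R+2n\sqrt{2\epsilon}$. Consequently,
$$R_L\le R(\epsilon_L)\le R+2^{7/4}n\sqrt d\,L^{-1/4}.$$

*Statement 4.* Use $(x,U)$ as variables in place of $(x,p)$. The objective becomes $\mathbb E[w+\sum_iv_i]-\sum_i\mathbb E\,U_i$, with $U\ge0$. The remaining constraints are
$$U_i(\theta_i)-U_i(\phi_i)\ge\mathbb E_{\boldsymbol\phi_{-i}}\sum_{s,t}\gamma_{\boldsymbol\phi_{-i}}(s,t)\big[b_i(s,t;\boldsymbol\phi)-b_i(t,t;\boldsymbol\phi)\big],$$
one for each assignment of a vertex $\gamma_{\boldsymbol\phi_{-i}}$ of $\Gamma(\theta_i,\phi_i)$ to every $\boldsymbol\phi_{-i}$.

Take optimal multipliers for these constraints. Let $\Lambda_i(\theta_i,\phi_i)$ be their sum over assignments. Let $\gamma_i^{\theta_i,\boldsymbol\phi}$ be the corresponding weighted average of the vertices, or any coupling if the sum is zero.

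The part of the Lagrangian that involves $U$ is linear and has a finite supremum over $U\ge0$, so that supremum is zero. The part that involves $x$ is $\mathbb E[w+\sum_i\widetilde v_i]$, with $\widetilde v_i$ as in (4), and it separates over $\boldsymbol\phi$. By strong duality, its maximum is $R$ and every optimal plan attains it. ∎

## Appendix B: Proof of Lemma 1

We use the following regret bound for projected gradient ascent [20]. Let $\mathcal K$ be a compact convex set of Euclidean diameter at most $D$. Let $f_1,\dots,f_L$ be any linear functions with gradients of norm at most $G$. With step size $D/(G\sqrt L)$, the method chooses $\kappa_l\in\mathcal K$ using only $f_1,\dots,f_{l-1}$, and
$$\sum_lf_l(\kappa_l)\ge\max_{\kappa\in\mathcal K}\sum_lf_l(\kappa)-DG\sqrt L.\tag{6}$$

Let $\mathcal K$ be the set of kernels $\kappa(s\mid t)$, for $t$ in the support of $\phi_i$, that satisfy $\sum_t\phi_i(t)\kappa(s\mid t)=\theta_i(s)$. These correspond to the couplings in $\Gamma(\theta_i,\phi_i)$.

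Before day $l$, the EV selects $\kappa_l\in\mathcal K$. On seeing its type $s$, it draws a fictitious type $t(l)=t$ with probability $\phi_i(t)\kappa_l(s\mid t)/\theta_i(s)$. Throughout the game it plays the given strategy of supertype $\phi_i$ on the fictitious types. At the end of day $l$ it knows the function
$$f_l(\kappa)=\sum_s\kappa(s\mid t(l))\,v_i(s,o_i(l)),$$
and it selects $\kappa_{l+1}$ by gradient ascent. We may take $D=\sqrt{2d}$ and $G=\sqrt d$.

The same process is obtained by first drawing $t(l)\sim\phi_i$ and then drawing $s_i(l)\sim\kappa_l(\cdot\mid t(l))$. In that description, the true types influence nothing but the valuations. Fix the others' supertypes $\boldsymbol\phi_{-i}$. The fictitious types, outcomes and payments then have the law that the given profile produces at $\boldsymbol\phi$. The EV's expected total valuation is $\mathbb E\sum_lf_l(\kappa_l)$.

By (1), every fixed $\kappa$ satisfies
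$$\frac1L\,\mathbb E\sum_lf_l(\kappa)=\sum_{s,t}\phi_i(t)\kappa(s\mid t)\,b_i(s,t;\boldsymbol\phi).$$
Apply (6), comparing with the kernel that maximizes this expression. The average valuation is at least $T_i(\theta_i;\boldsymbol\phi)-d\sqrt{2/L}$. Averaging over $\boldsymbol\phi_{-i}$ and adding the expected payment $p_i(\phi_i)$ proves the bound.

If $n=1$, the maximizing kernel is known in advance, and the EV uses it on every day. ∎

## Appendix C: Proof of Lemma 2

Let $(s,t)$ be the type and the report on a uniformly random day. Then $s\sim\theta_i$, and $t$ has law $\bar\nu=\mathbb E\,\widehat\nu(t^L)$. Use a maximal coupling to adjoin $t'\sim\phi_i$ with $\mathbb P(t'\ne t)=\frac12\|\bar\nu-\phi_i\|_1$.

The law of $(s,t')$ belongs to $\Gamma(\theta_i,\phi_i)$, and $|b_i|\le1$. Therefore
$$\mathbb E\,b_i(s,t;\boldsymbol\phi)\le T_i(\theta_i;\boldsymbol\phi)+\|\bar\nu-\phi_i\|_1.$$
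Jensen's inequality gives the first claim. For IID reports, the variance bound and the Cauchy–Schwarz inequality give
$$\mathbb E\|\widehat\nu-\phi_i\|_1\le\sum_t\sqrt{\phi_i(t)/L}\le\sqrt{d/L}.\qquad∎$$

## Appendix D: Proof of Lemma 3

Put $e=\epsilon+\sqrt{d/L}$ and $\eta=\sqrt{2e}$.

*Penalties.* Fix $i$. A *policy* assigns a mixed strategy of the solo problem to each supertype, so the policies form a polytope. For a policy, let $\nu_i(\phi_i,t^L\mid\boldsymbol\phi_{-i})$ be the probability that the EV participates, bids $\phi_i$ and reports $t^L$, when $\theta_i\sim\mu_i$ and it is shown $\boldsymbol\phi_{-i}$.

Maximize the prior expected earnings with zero penalty, subject to
$$\nu_i(\phi_i,t^L\mid\boldsymbol\phi_{-i})\le\nu_i^*(\phi_i,t^L):=\mu_i(\phi_i)\prod_l\phi_i(t(l))\quad\text{for all }\boldsymbol\phi,\ t^L.\tag{7}$$
This is a finite linear program. Truth-telling is feasible and has value $\mathbb E\,U_i+\eta$.

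Fix an optimal policy. Write optimal multipliers for (7) as $\boldsymbol\mu_{-i}(\boldsymbol\phi_{-i})\lambda_i(\boldsymbol\phi,t^L)$, where $\lambda_i\ge0$. By duality, the optimal policy maximizes the prior expected earnings with penalty $\lambda_i$ over all policies, without the constraint (7). Every supertype has positive probability, so each one's strategy is optimal in the solo problem with this penalty.

*Few EVs decline.* Let $\rho_i$ be the probability of declining under the optimal policy. By (7) and Lemma 2,
$$\mathbb E\big[\mathbf 1_{\{\text{participates}\}}\|\widehat\nu-\phi_i\|_1\big]\le\sqrt{d/L}.$$
The bid is independent of $\boldsymbol\phi_{-i}$. Hence Lemma 2 and both inequalities in (2) bound the value of the program by
$$\mathbb E\,U_i+\epsilon+\eta(1-\rho_i)+\sqrt{d/L}.$$
That value is at least $\mathbb E\,U_i+\eta$, so $\rho_i\le e/\eta$.

*Stand-ins.* The measure $\nu_i^*-\nu_i(\cdot\mid\boldsymbol\phi_{-i})$ is nonnegative and has mass $\rho_i$. Its marginal on bids does not depend on $\boldsymbol\phi_{-i}$. A stand-in draws its bid from this marginal, normalized. Once the bids are published, it draws its report sequence from the corresponding conditional distribution. If $\rho_i=0$, it behaves arbitrarily.

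For each fixed $\boldsymbol\phi_{-i}$, the bid and reports submitted in position $i$ now have law $\nu_i^*$. Different positions use independent randomness and interact only through the published bids. Thus, when all EVs use their optimal policies, bids and reports have joint law $\prod_i\nu_i^*$. For the same reason, the opponents of each EV satisfy (C), whatever that EV bids. Each EV therefore faces its solo problem, and the policies form an equilibrium.

*Surplus.* Before the stand-ins' allocations are replaced, the expected benefit equals that of the plan. The replacements cost at most $\sum_i\rho_i$.

The bid in position $i$ has law $\mu_i$, and we have $p_i\ge-1$ and $\lambda_i\ge0$. The expected daily payment to EV $i$ is therefore at most $\mathbb E_{\mu_i}p_i+\rho_i+\eta$. The total loss is at most
$$\sum_i(\eta+2\rho_i)\le n(\eta+2e/\eta)=2n\sqrt{2e}.\qquad∎$$

## Appendix E: Proof of Theorem 2

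We drop the index of the EV.

### A. The Upper Bound

Theorem 1 gives $0\le R-R_L\le4\sqrt d\,L^{-1/4}$. It remains to prove the bound that involves $m$.

Fix an optimal plan, and let $r(\phi)$ be its surplus conditional on supertype $\phi$. Offer one contract for each $\phi$. An EV that signs contract $\phi$ then receives $L$ tickets, marked with IID draws from $\phi$. On each day it must surrender one ticket, and the ISO dispatches as in the audit mechanism with that ticket as the report.

All tickets are used, so the ticket of a uniformly random day has law $\phi$, whatever the EV does. The ISO's expected benefit is therefore that of the plan. Also, the average valuation of supertype $\theta$ is at most $T(\theta;\phi)$.

Now let $\theta=\phi$. When $j$ tickets remain, with empirical distribution $\nu_j$, let the EV choose a ticket through a maximal coupling of $\theta$ and $\nu_j$. The tickets then leave as if sampled uniformly without replacement. Thus $\nu_j$ is distributed as the empirical distribution of $j$ IID draws from $\theta$.

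By Lemma 2, the ticket differs from the type with probability at most $\frac12\sqrt{d/j}$. Summing over $j$, the expected number of mismatches is at most $\sqrt{dL}$. The EV therefore loses at most $e:=2\sqrt{d/L}$ in average valuation relative to the plan.

Number the supertypes $\phi^0,\phi^1,\dots$ in nondecreasing order of $r$. Let contract $j$ pay $p(\phi^j)+(2j+1)e$ per day. Supertype $\phi^j$ obtains at least $U(\phi^j)+2je\ge0$ from its own contract. By (2), it obtains at most $U(\phi^j)+(2j-1)e$ from any earlier contract.

It thus has a best response that signs a contract of index at least $j$. This gives the ISO at least $r(\phi^j)-2me$. Hence $R_L\ge R-4m\sqrt{d/L}$.

### B. The Lower Bound

*The instance.* A type is a pair $(c,z)\in\{0,1\}\times\{-1,+1\}$. Here $c$ records a need for a fast charger and $z$ is a preferred time slot. The ISO chooses a reservation $g\in\{0,1\}$ a day ahead and a slot $a\in\{-1,0,+1\}$ in real time. The null allocation is $(0,0)$. Let $w=0$ and
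$$v=cg+\mathbf 1_{\{a=z\}}.$$
We halve $v$ at the end to meet the normalization, which halves $R$ and $R_L$.

Set
$$k=\min\big\{\lfloor(m-1)/3\rfloor,\lfloor L^{1/4}\rfloor\big\},\qquad h=\frac1{4k},\qquad\delta=\frac1{32\sqrt L}.$$
Then $\delta\le h^2/2$. Under the supertype $(q,\beta)$, the coordinates are independent, with $\mathbb P(c=1)=q$ and $\mathbb P(z=+1)=\frac12+\beta$.

There are levels $j=0,\dots,2k$, with $q_j=\frac12+jh$. An even level contains the single supertype $(q_j,0)$. An odd level contains $(q_j,\delta)$ and $(q_j,-\delta)$, which are equally likely. This makes $3k+1\le m$ supertypes.

The level is at least $j$ with probability $F_j=q_0/q_j\ge\frac12$. Put $F_{2k+1}=0$ and $f_j=F_j-F_{j+1}$. Then
$$f_jq_j=hF_{j+1}\quad(j<2k),\qquad f_{2k}q_{2k}=\tfrac12.\tag{8}$$

*A surplus identity.* For any plan, let $y_j$ be the probability that $g=1$, let $\omega_j$ be the probability that $a=z$, and let $V_j$ be the truthful utility, each conditional on level $j$. Define $\sigma_j$ by
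$$V_{j+1}=V_j+hy_j-\sigma_j.$$
The surplus is $\sum_jf_j(q_jy_j+\omega_j-V_j)$. By summation by parts and (8), it equals
$$\sum_jf_j\omega_j+\frac{y_{2k}}2-V_0+\sum_{j<2k}F_{j+1}\sigma_j.\tag{9}$$

*A feasible plan.* Assign the reported slot, and at level $j$ reserve with probability $y_j=q_j$. Choose payments so that every supertype at level $j$ has utility $V_j$, where $V_0=0$ and $\sigma_j=\delta$ for all $j$. These utilities are nonnegative because $hq_j\ge\delta$.

Suppose that $(q_i,\beta)$ bids $(q_j,\beta')$. Every coupling mismatches the slot with probability at least $|\beta-\beta'|$. So (2) holds if
$$V_i-V_j\ge(i-j)hq_j-|\beta-\beta'|.$$
We check the cases.

- For $i=j$ the inequality is immediate.
- For $i=j+1$ it is an equality, since $|\beta-\beta'|=\delta$.
- For $i=j+u$ with $u\ge2$, we have $V_i-V_j-uhq_j=h^2u(u-1)/2-u\delta\ge0$.
- For $i<j$, we have $V_j-V_i\le(j-i)hq_j$.

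The plan is feasible, and (9) gives
$$R\ge\frac32+\delta\sum_{j<2k}F_{j+1}.\tag{10}$$

*An arbitrary $L$-day equilibrium.* We bound each $\sigma_j$ by letting level $j+1$ play a strategy of level $j$ on fictitious types $(\widehat c,\widehat z)$. The values $\widehat c(l)$ are fresh Bernoulli$(q_j)$ draws. The true needs are independent of the reservations, so each reservation is worth $h$ more to the imitator. Each day with $\widehat z\ne z$ costs it at most $1$.

For odd $j$, the imitator picks one of the two supertypes of level $j$ uniformly. It produces the required slot distribution by changing $z$ with probability $\delta$. Thus $V_{j+1}\ge V_j+hy_j-\delta$, that is, $\sigma_j\le\delta$.

For even $j$, the imitator has bias $B\delta$, where $B$ is a uniform sign. We make the sequence $\widehat z$ IID uniform after averaging over $B$, although it is not uniform given $B$. Define recursively
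$$M_l=\mathbb E[B\mid\widehat z(1),\dots,\widehat z(l)],\qquad M_0=0.$$
Write $M=M_{l-1}$. Given the earlier fictitious slots, $z(l)=+1$ has probability $\frac12+M\delta$.

If $M\ge0$, change $+1$ to $-1$ with probability $M\delta/(\frac12+M\delta)$. If $M<0$, apply the symmetric rule. Then $\widehat z(l)$ is conditionally uniform, and a change has conditional probability $|M|\delta$.

For $M\ge0$, Bayes' rule gives
$$M_l-M=\widehat z(l)\,\frac{2\delta(1-M^2)}{1+2M\delta},$$
and the other case is symmetric. So $M_l$ is a martingale with increments of size at most $2\delta$, and $\mathbb E|M_l|\le2\delta\sqrt L$. The expected fraction of changed days is at most $2\delta^2\sqrt L=\delta/16$.

The fictitious types are generated without reference to the mechanism. Averaged over $B$, they are exactly IID from $(q_j,0)$. Their joint law with outcomes and payments is therefore that of level $j$ in equilibrium. Neither supertype of level $j+1$ gains from this deviation. Averaging their two incentive constraints gives $\sigma_j\le\delta/16$.

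*Comparison.* In (9) we have $\omega_j\le1$, $y_{2k}\le1$ and $V_0\ge0$. There are $k$ even levels below $2k$, so (10) yields
$$R-R_L\ge k\cdot\frac12\cdot\frac{15\delta}{16}.$$
After $v$ is halved, the gap is at least $15k/(2048\sqrt L)$. Since $k\ge\frac16\min\{m,L^{1/4}\}$, the claim follows. ∎

## Appendix F: Proof of Theorem 3

*The upper bound.* Let $W(\theta)\ge0$ be the largest expectation of $w+v$ over dispatch rules for supertype $\theta$. Utilities are nonnegative, so $R\le\sum_\theta\mu(\theta)W(\theta)$.

Fix $\theta^*$. Consider the one-day mechanism in which a participating EV chooses the outcome in both stages and is paid $w(o)-W(\theta^*)$. Supertype $\theta^*$ is willing to participate. The ISO earns $W(\theta^*)$ from any participant, and earns $0$ otherwise. Hence $R_1\ge\max_\theta\mu(\theta)W(\theta)\ge R/m$.

*The instance.* The only decision is whether to lease the battery in real time, and a lease is worth $\frac12$ to the ISO. Fix $K\ge2$. For $j=1,\dots,m$, put
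$$q_j=K^{j-m},\qquad u_j=q_j/2,\qquad W_j=q_ju_j.$$
A lease costs $1$ to type $0$ and costs $\frac12-u_j$ to type $j$. Supertype $j$ has type $j$ with probability $q_j$ and type $0$ otherwise. Its prior probability is $Z/W_j$, where $Z$ is the normalizing constant.

*The long-run surplus.* Under bid $j$, lease exactly when the report is $j$, and choose payments so that $U(j)=W_j/K$. Given a truthful bid, the identity coupling is optimal, since it leases on the cheap days.

If supertype $i>j$ bids $j$, it obtains
$$U(j)+q_j(u_i-u_j)\le q_ju_i\le U(i).$$
If supertype $i<j$ bids $j$, it obtains
$$U(j)-W_j+W_i-\tfrac12(q_j-q_i)\le0.$$
The plan is feasible, so $R\ge(1-1/K)mZ$.

*The one-day surplus.* Fix an equilibrium of a one-day mechanism. Let $x_j$ be the probability that supertype $j$ leases given type $j$, and put $x_0=0$.

For $j<m$, let $A_j$ and $B_j$ be the utilities of supertype $j$ given types $j$ and $0$. Type $j$ can act as type $0$ at no greater cost, so $A_j\ge B_j$.

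Supertype $j+1$ can play the strategy of supertype $j$, acting as type $j$ whenever its type is $j+1$. Since $q_{j+1}\ge q_j$ and $U(j)\ge0$,
$$\begin{aligned}U(j+1)&\ge q_{j+1}\big[A_j+x_j(u_{j+1}-u_j)\big]+(1-q_{j+1})B_j\\&\ge U(j)+q_{j+1}x_j(u_{j+1}-u_j)\\&\ge(1-1/K)\,W_{j+1}x_j.\end{aligned}$$
Leasing from type $0$ lowers welfare, so the ISO earns at most $W_jx_j-U(j)$ from supertype $j$. Therefore
$$R_1\le Z\sum_{j=1}^m\big[x_j-(1-1/K)x_{j-1}\big]\le Z(1+m/K).$$
Letting $K\to\infty$ gives $R/R_1\to m$. ∎
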